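\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ow}{\overline{\mathbf{w}}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

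\title{A Short Proof of the Risk Bound of Accelerated SGD\\ for Overparameterized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated stochastic gradient descent (ASGD) balances bias and variance differently in each eigen-direction of the data. \citet{li2024} quantified this with a dimension-free excess risk bound for tail-averaged ASGD in linear regression. Their proof inverts operators on covariance matrices, and estimates three families of sums of matrix powers on four spectral ranges each. In this paper, we give a short, self-contained proof of their theorem, under the same hypotheses and with no larger constants. It rests on two observations: (i) a one-step identity for a sum of two squares controls the multiplicative noise; and (ii) every other quantity can be read from one scalar sequence per eigenvalue, namely the error of the noiseless method.
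\end{abstract}

\section{Introduction}

Nesterov's momentum \citep{nesterov1983} speeds up gradient descent, but it also amplifies errors in the gradients. In least squares regression these errors grow with the distance to the optimum, so the noise feeds on itself. \citet{jain2018} showed that a suitably tuned accelerated SGD (ASGD) survives this feedback in finite dimension. \citet{li2024} then treated the overparameterized regime. Their main theorem bounds the excess risk for an arbitrary covariance spectrum and assigns a separate bias decay rate to each eigen-direction, in the manner of the SGD bounds of \citet{zou2021}. Its proof is long: it occupies Appendices D--H and K of the arXiv version, and it imports a stationary covariance formula from \citet{jain2018}. The proof for plain SGD has since been simplified \citep{meterez2025}, and it is natural to ask for the same with momentum.

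\paragraph{Contributions.} We give an elementary proof of Theorem 4.1 of \citet{li2024}.
\begin{itemize}[leftmargin=*]
\item The theorem is proved in full: for all admissible parameters, any burn-in length, misspecified noise, and finite or infinite dimension. No lemma from earlier work is used.
\item The fourth moment is handled by telescoping the scalar identity \eqref{eq:energy}. This replaces the covariance operators, their inverses and the stationary covariance, and it gives the same amplification factor $r$.
\item The three families of sums of matrix powers are replaced by one lemma about one sequence (Lemma~\ref{lem:residual}). We never write a formula for the eigenvalues of the momentum matrix, and one argument serves both ranges in which they are real.
\end{itemize}

\noindent\textbf{Notation.} Vectors and matrices are boldface, and $(\ub)_i$ is the $i$-th coordinate of $\ub$. For positive semidefinite (PSD) $\Mb$ we put $\|\ub\|_\Mb^2=\ub^\top\Mb\ub$, and for random $\ub$ we put $\Var_\Mb(\ub)=\EE\|\ub-\EE\ub\|_\Mb^2$. Empty sums and maxima are $0$, and $0^0=1$.

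\section{Related Work}

The bias-variance decomposition and the operator method for averaged SGD were developed by \citet{defossez2015}, \citet{dieuleveut2016} and \citet{zou2021}, among others. \citet{meterez2025} recover the bounds of \citet{zou2021} for Gaussian data by tracking only the diagonal of the iterate covariance, and they control the accumulated noise by telescoping. \citet{zhao2026} sharpen the dependence on the burn-in, separating the mean of the output from its fluctuation as we do. Neither paper treats momentum.

For ASGD, the closest work is \citet{li2024}, which builds on \citet{jain2018}. We take from it the statement, the spectral cutoffs, the decay rates, the split of the spectrum at $\tilde\kappa$, and the use of monotonicity of the variance process. Two elementary devices in Appendix~\ref{app:A} also have counterparts there: symmetrizing over conjugate roots, and replacing the larger real root by an upper bound inside a geometric sum.

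Scalar descriptions of stochastic momentum appear in more recent work. \citet{wang2026} study its stability through a renewal equation. \citet{wan2026} analyze tail-averaged ASGD through its impulse response, whose squared norm they find by solving linear equations for its autocovariances. Their ASGD theorem gives rates for power-law problems, with tuned parameters, conditionally centered noise, and a burn-in as long as the averaging window. We also use the impulse response, but we do not need to compute its norm. We know of no proof of the full theorem of \citet{li2024} other than the original one.

Our remaining tools come from optimization. The form \eqref{eq:coupling} of the iteration is a linear coupling \citep{allenzhu2017}; \citet{varre2022} use a scheme of this type for least squares. A squared distance plus a multiple of the loss is the standard potential for Nesterov's method \citep{bansal2019}, and potentials are applied to ASGD by \citet{jain2018} and \citet{vaswani2019}. Here the standard potential is applied to the \emph{centered} iterates, one eigen-direction at a time. The sequence in Lemma~\ref{lem:residual} is the residual polynomial of the method; see \citet{flammarion2015} and \citet{pagliana2019} for related analyses of such recurrences.

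\section{Preliminaries}

\subsection{Linear Regression and ASGD}

Let $(\xb,y),(\xb_1,y_1),(\xb_2,y_2),\dots$ be i.i.d., with $y$ real and $\xb$ in a Hilbert space of finite or countable dimension. The risk is $L(\wb)=\frac12\EE(y-\langle\wb,\xb\rangle)^2$. Starting from a deterministic $\vb_0=\wb_0$, ASGD computes
\begin{equation}\label{eq:asgd}
\begin{aligned}
\ub_{t-1}&=\alpha\wb_{t-1}+(1-\alpha)\vb_{t-1},&\qquad \gb_t&=(\langle\ub_{t-1},\xb_t\rangle-y_t)\xb_t,\\
\wb_t&=\ub_{t-1}-\delta\gb_t,& \vb_t&=\beta\ub_{t-1}+(1-\beta)\vb_{t-1}-\gamma\gb_t.
\end{aligned}
\end{equation}
For integers $s\ge0$ and $N\ge1$, its output is the tail average $\ow\coloneqq N^{-1}\sum_{t=s}^{s+N-1}\wb_t$.

\subsection{Assumptions}

The assumptions are those of \citet{li2024}.

\begin{assumption}[Regularity]\label{as:reg}
The matrix $\Hb\coloneqq\EE[\xb\xb^\top]$ is positive definite with finite trace, $\xb$ has finite fourth moments, $\EE y^2<\infty$, and $L$ has a unique minimizer $\wb^*$.
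\end{assumption}

\begin{assumption}[Fourth moment]\label{as:fourth}
For some $\psi>0$ and all PSD $\Mb$, we have $\EE[\xb\xb^\top\Mb\xb\xb^\top]\preceq\psi\tr(\Hb\Mb)\Hb$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The residual $\epsilon\coloneqq y-\langle\wb^*,\xb\rangle$ satisfies $\EE[\epsilon^2\xb\xb^\top]\preceq\sigma^2\Hb$ with $\sigma^2<\infty$.
\end{assumption}

We use coordinates in which $\Hb$ is diagonal, with entries $\lambda_1\ge\lambda_2\ge\dots>0$. Optimality of $\wb^*$ gives $\EE[\epsilon\xb]=\zero$, and hence $L(\wb)-L(\wb^*)=\frac12\|\wb-\wb^*\|_\Hb^2$. Also $\psi\ge1$, because $\lambda_1^2\le\EE(\xb)_1^4\le\psi\lambda_1^2$.

\section{Main Results}

\noindent\textbf{Parameter choice.} Fix an integer $\tilde\kappa\ge1$ and take
\begin{equation}\label{eq:param}
0<\delta\le\frac1{2\psi\tr(\Hb)},\qquad
\delta\le\gamma\le\frac1{2\psi\sum_{i>\tilde\kappa}\lambda_i},\qquad
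\beta=\frac{\delta}{\psi\tilde\kappa\gamma},\qquad\alpha=\frac1{1+\beta}.
\end{equation}
Set $c\coloneqq\alpha(1-\beta)$, $q\coloneqq\alpha\delta+(1-\alpha)\gamma$, $\eta\coloneqq(\gamma+\delta)/2$, and
\[
l\coloneqq\frac{\delta\tr(\Hb)}2+\frac1{2\psi}+\frac\gamma4\sum_{i>\tilde\kappa}\lambda_i,\qquad r\coloneqq\frac1{1-\psi l}.
\]
By \eqref{eq:param}, $\psi l\le7/8$. With $\lambda_\pm\coloneqq\big(\sqrt{q-c\delta}\pm\sqrt{c(q-\delta)}\big)^2/q^2$, the spectral cutoffs are
\begin{align*}
k^\ddagger&\coloneqq\max\{i:\lambda_i\ge\lambda_+\},& \hat k&\coloneqq\max\{i:\lambda_i\ge(1-c)/\delta\},\\
k^\dagger&\coloneqq\max\{i:\lambda_i>\lambda_-\},& k^*&\coloneqq\max\{i:\lambda_i\ge1/((\gamma+\delta)N)\}.
\end{align*}
A subscript $k_1{:}k_2$ on $\Ib$, $\Hb$ or $\Hb^{-1}$ keeps the diagonal entries with $k_1<i\le k_2$ and sets the others to zero.

\begin{theorem}[\citealp{li2024}, Theorem 4.1]\label{thm:main}
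Let Assumptions~\ref{as:reg}--\ref{as:noise} and \eqref{eq:param} hold, and let $N(1-c)\ge2$. Then
\[
\EE L(\ow)-L(\wb^*)\le2\cdot\mathrm{EffectiveVar}+2\cdot\mathrm{EffectiveBias},
\]
where
\begin{align*}
\mathrm{EffectiveVar}&\coloneqq\sigma^2r\bigg[\frac{27k^*}{2N}+18(s+N)\gamma^2\sum_{i>k^*}\lambda_i^2\bigg]
+\frac{\psi rQ}{N}\bigg[\frac{9k^*}N+36N\gamma^2\sum_{i>k^*}\lambda_i^2\bigg],\\
Q&\coloneqq\frac{14}\delta\|\wb_0-\wb^*\|^2_{\Ib_{0:\hat k}}+\frac{10}{1-c}\|\wb_0-\wb^*\|^2_{\Hb_{\hat k:k^\dagger}}\\
&\quad+\frac2{\gamma+\delta}\|\wb_0-\wb^*\|^2_{\Ib_{k^\dagger:k^*}}+4(s+N)\|\wb_0-\wb^*\|^2_{\Hb_{k^*:\infty}},
\end{align*}
and
\begin{align*}
&\mathrm{EffectiveBias}\coloneqq\frac{8(c\delta/q)^{2s}}{N^2\delta^2}\|\wb_0-\wb^*\|^2_{\Hb^{-1}_{0:k^\ddagger}}
+\frac{4s^2c^s}{N^2}\|(\Ib-\delta\Hb)^{s/2}(\wb_0-\wb^*)\|^2_{\Hb_{k^\ddagger:k^\dagger}}\\
&\quad+\frac{16c^s}{N^2\delta^2}\|(\Ib-\delta\Hb)^{s/2}(\wb_0-\wb^*)\|^2_{\Hb^{-1}_{k^\ddagger:\hat k}}
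+\frac{100c^s}{N^2(1-c)^2}\|(\Ib-\delta\Hb)^{s/2}(\wb_0-\wb^*)\|^2_{\Hb_{\hat k:k^\dagger}}\\
&\quad+\frac{18}{N^2(\gamma+\delta)^2}\|(\Ib-\eta\Hb)^s(\wb_0-\wb^*)\|^2_{\Hb^{-1}_{k^\dagger:k^*}}
+18\|(\Ib-\eta\Hb)^s(\wb_0-\wb^*)\|^2_{\Hb_{k^*:\infty}}.
\end{align*}
\end{theorem}

\begin{remark}
We have kept the original constants for ease of comparison. The proof gives smaller ones: the excess risk is at most the sum of the right-hand sides of \eqref{eq:goal1}--\eqref{eq:goal3}. In particular, the factor $2$ in front of $\mathrm{EffectiveBias}$ can be dropped.
\end{remark}

\section{Proof Sketch}

There are two difficulties: the gradient noise depends on the iterates, and the mean iterates can oscillate. This section reduces the theorem to three lemmas that keep these difficulties apart. Appendix~\ref{app:main} deduces the theorem from them, and Appendices~\ref{app:A} and~\ref{app:fourth} prove them.

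Translate all iterates so that $\wb^*=\zero$. Then $\gb_t=\xb_t\xb_t^\top\ub_{t-1}-\epsilon_t\xb_t$, and $\EE[\gb_t\mid\cF_{t-1}]=\Hb\ub_{t-1}$, where $\cF_t$ is generated by the first $t$ samples. Put $\zb_t\coloneqq(\wb_t+\vb_t)/2$. Since $(1+\beta)\ub_t=\wb_t+\beta\vb_t$ and $c=2\alpha-1$, the iteration \eqref{eq:asgd} becomes
\begin{equation}\label{eq:coupling}
\ub_{t-1}=c\wb_{t-1}+(1-c)\zb_{t-1},\qquad\wb_t=\ub_{t-1}-\delta\gb_t,\qquad\zb_t=\zb_{t-1}-\eta\gb_t,
\end{equation}
with $\zb_0=\wb_0$. From \eqref{eq:param} and $\psi\ge1$ we get $\beta\gamma\le\delta\le\eta\le\gamma$, $0\le c<1$ and $\delta\lambda_i\le1/2$. Using $(1-c)/2=1-\alpha=\beta/(1+\beta)$, we also get
\begin{equation}\label{eq:facts}
q-c\delta=(1-c)\eta=\frac{\beta\gamma+\beta\delta}{1+\beta}\le\delta,\qquad
0\le q-\delta=(1-c)(\eta-\delta)\le\beta\gamma=\frac\delta{\psi\tilde\kappa}.
\end{equation}
Finally, define
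\begin{equation}\label{eq:D}
D_i\coloneqq1-c(1-\delta\lambda_i),\qquad\text{so that}\qquad D_i\ge\max\{1-c,\ \delta\lambda_i\}.
\end{equation}

\subsection{Bias-Variance Decomposition}

By linearity, the iterates are the sum of two processes that obey \eqref{eq:coupling}. The \emph{bias process} starts at $\wb_0$ and has every $\epsilon_t$ replaced by $0$. The \emph{variance process} starts at $\zero$ and keeps the $\epsilon_t$; its mean is zero at all times. Therefore
\begin{equation}\label{eq:decomp}
\EE L(\ow)-L(\wb^*)=\tfrac12\|\EE\ow\|_\Hb^2+\tfrac12\Var_\Hb(\ow)
\le\tfrac12\|\EE\ow^{\rm bias}\|_\Hb^2+\Var_\Hb(\ow^{\rm bias})+\Var_\Hb(\ow^{\rm var}).
\end{equation}
From now on, unmarked iterates belong to either one of the two processes, and $\sigma$ is read as $0$ for the bias process. Assumptions~\ref{as:fourth} and~\ref{as:noise} give
\begin{equation}\label{eq:nu}
\EE(\gb_t)_i^2\le\lambda_i\nu_t,\qquad\text{where}\quad\nu_t\coloneqq\sigma^2+\psi\,\EE\|\ub_{t-1}\|_\Hb^2.
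\end{equation}
Indeed, the cross term between $\xb_t\xb_t^\top\ub_{t-1}$ and $\epsilon_t\xb_t$ is absent in the bias process. In the variance process its expectation is zero, because $\ub_{t-1}$ is centered and independent of the $t$-th sample. Summing \eqref{eq:nu} over $i$ shows, by induction on $t$, that all iterates have finite second moments.

\subsection{Key Lemmas}

The mean of the pair $((\wb_t)_i,(\zb_t)_i)$ evolves by the matrix
\[
\Ab_i\coloneqq\begin{bmatrix}c(1-\delta\lambda_i)&(1-c)(1-\delta\lambda_i)\\-c\eta\lambda_i&1-(1-c)\eta\lambda_i\end{bmatrix}.
\]
Let $f_{i,t}$ be the first coordinate of $\Ab_i^t(1,1)^\top$ for $t\ge0$, and let $f_{i,t}\coloneqq1$ for $t<0$. The first lemma says that this sequence describes the response to noise as well as the mean.

\begin{lemma}\label{lem:average}
Let $\Delta_{i,j}\coloneqq f_{i,s-j}-f_{i,s+N-j}$. For either process,
\[
\EE(\wb_t)_i=f_{i,t}(\wb_0)_i,\qquad
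\Var_\Hb(\ow)\le\frac1{N^2}\sum_{j=1}^{s+N}\nu_j\sum_i\Delta_{i,j}^2.
\]
\end{lemma}

The second lemma contains all that we need to know about the sequence.

\begin{lemma}\label{lem:residual}
For all $i$ and $t$, we have $|f_{i,t}|\le1$ and $|f_{i,t+1}-f_{i,t}|\le\eta\lambda_i$. Moreover, for every integer $m\ge0$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $i\le k^\ddagger$, then $\sum_{t\ge m}|f_{i,t}|\le(4/D_i)(c\delta/q)^m$;
\item if $k^\ddagger<i\le k^\dagger$, then $\sum_{t\ge m}|f_{i,t}|\le(2m+4/D_i)[c(1-\delta\lambda_i)]^{m/2}$;
\item if $i>k^\dagger$, then $\eta\lambda_i<1$ and $|f_{i,m}|\le2(1-\eta\lambda_i)^m$.
\end{enumerate}
\end{lemma}

The third lemma says that the feedback of the noise costs only the factor $r$.

\begin{lemma}\label{lem:noise}
For either process and every $n\ge1$,
\[
\sum_{t=1}^n\nu_t\le r\sum_{t=1}^n\big(\sigma^2+\psi\|\EE\ub_{t-1}\|_\Hb^2\big).
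\]
For the variance process, $\nu_t\le r\sigma^2$ for every $t$.
\end{lemma}

\section{Conclusion}

We have derived the risk bound of \citet{li2024} from one potential identity and one scalar recurrence. The proof also shows where each part of the bound comes from. The factor $r$ comes from the potential, the three decay rates come from the noiseless method, and the effective dimension $k^*$ marks the change between the two estimates $|\Delta_{i,j}|\le2$ and $|\Delta_{i,j}|\le N\eta\lambda_i$.

\appendix

\section{Proof of Main Results}\label{app:main}

We prove the three bounds
\begin{align}
\Var_\Hb(\ow^{\rm var})&\le\sigma^2r\bigg[\frac{18k^*}N+(s+N)\eta^2\sum_{i>k^*}\lambda_i^2\bigg],\label{eq:goal1}\\
\Var_\Hb(\ow^{\rm bias})&\le\frac{\psi rQ}N\bigg[\frac{16k^*}N+4N\eta^2\sum_{i>k^*}\lambda_i^2\bigg],\label{eq:goal2}\\
\tfrac12\|\EE\ow^{\rm bias}\|_\Hb^2&\le\mathrm{EffectiveBias}.\label{eq:goal3}
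\end{align}
As $\eta\le\gamma$, the first two add up to at most $2\cdot\mathrm{EffectiveVar}$, so Theorem~\ref{thm:main} follows from \eqref{eq:decomp}. Note that Lemma~\ref{lem:residual} gives
\begin{equation}\label{eq:Delta}
|\Delta_{i,j}|\le\min\{2,\ N\eta\lambda_i\}.
\end{equation}

\subsection{Variance Upper Bound}

Let $i\le k^*$, so that $\eta\lambda_i\ge1/(2N)$. By Lemma~\ref{lem:residual}, \eqref{eq:D} and $N(1-c)\ge2$,
\[
\sum_{t\ge0}f_{i,t}^2\le\sum_{t\ge0}|f_{i,t}|\le\max\Big\{\frac4{1-c},\ \frac2{\eta\lambda_i}\Big\}\le4N.
\]
Hence
\[
\sum_{j=1}^{s+N}\Delta_{i,j}^2\le2\sum_{t\ge-N}f_{i,t}^2+2\sum_{t\ge0}f_{i,t}^2\le18N.
\]
For $i>k^*$, the same sum is at most $(s+N)N^2\eta^2\lambda_i^2$ by \eqref{eq:Delta}. Inserting these bounds and $\nu_j\le r\sigma^2$ into Lemma~\ref{lem:average} proves \eqref{eq:goal1}.

\subsection{Bias Upper Bound}

Since $\EE\wb_t=(\Ib-\delta\Hb)\EE\ub_{t-1}$, Lemmas~\ref{lem:average} and~\ref{lem:noise} give, for the bias process,
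\[
\sum_{t=1}^{s+N}\nu_t\le\psi r\sum_i\lambda_i(\wb_0)_i^2S_i,\qquad\text{where}\quad S_i\coloneqq\sum_{t=1}^{s+N}\frac{f_{i,t}^2}{(1-\delta\lambda_i)^2}.
\]
For $i\le k^\dagger$, Lemma~\ref{lem:residual} and $\delta\lambda_i\le1/2$ give
\[
S_i\le4\sum_{t\ge0}|f_{i,t}|\le\frac{16}{D_i}\le\min\Big\{\frac{16}{\delta\lambda_i},\ \frac{16}{1-c}\Big\}.
\]
For $i>k^\dagger$, part (c) and $\eta\ge\delta$ give $|f_{i,t}|/(1-\delta\lambda_i)\le2(1-\eta\lambda_i)^{t-1}$, so $S_i\le4\min\{1/(\eta\lambda_i),\,s+N\}$. Comparing the coefficients of each $(\wb_0)_i^2$ shows that $\sum_i\lambda_i(\wb_0)_i^2S_i\le4Q$. By \eqref{eq:Delta}, we also have $\sum_i\Delta_{i,j}^2\le4k^*+N^2\eta^2\sum_{i>k^*}\lambda_i^2$ for every $j$. Lemma~\ref{lem:average} now proves \eqref{eq:goal2}.

For the mean, put $F_i\coloneqq\sum_{t=s}^{s+N-1}f_{i,t}$. Then $\frac12\|\EE\ow^{\rm bias}\|_\Hb^2=N^{-2}\sum_i\lambda_i(\wb_0)_i^2F_i^2/2$, and Lemma~\ref{lem:residual} gives
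\[
\frac{F_i^2}2\le
\begin{cases}
8(c\delta/q)^{2s}/D_i^2,&i\le k^\ddagger,\\[2pt]
(4s^2+16/D_i^2)\,c^s(1-\delta\lambda_i)^s,&k^\ddagger<i\le k^\dagger,\\[2pt]
2(1-\eta\lambda_i)^{2s}\min\{(\eta\lambda_i)^{-2},\,N^2\},&i>k^\dagger.
\end{cases}
\]
Use $D_i\ge\delta\lambda_i$ in the first line. In the second, use $D_i\ge\delta\lambda_i$ if $i\le\hat k$ and $D_i\ge1-c$ otherwise. In the third, take the first entry of the minimum if $i\le k^*$ and the second otherwise. This gives the six terms of $\mathrm{EffectiveBias}$, with constants $8,4,16,16,8,2$ in place of $8,4,16,100,18,18$, and proves \eqref{eq:goal3}. \qed

\section{Properties of \texorpdfstring{$\Ab_i$}{Ai}}\label{app:A}

In this section we fix $i$ and drop it from $\lambda_i$, $D_i$, $\Ab_i$, $f_{i,t}$ and $\Delta_{i,j}$.

\subsection{Proof of Lemma~\ref{lem:average}}

The variables $\xi_t\coloneqq\lambda(\ub_{t-1})_i-(\gb_t)_i$ are martingale differences, and $\EE\xi_t^2\le\EE(\gb_t)_i^2\le\lambda\nu_t$. By \eqref{eq:coupling},
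\[
\begin{bmatrix}(\wb_t)_i\\(\zb_t)_i\end{bmatrix}
=\Ab\begin{bmatrix}(\wb_{t-1})_i\\(\zb_{t-1})_i\end{bmatrix}+\xi_t\begin{bmatrix}\delta\\\eta\end{bmatrix},
\qquad\text{and}\qquad
\begin{bmatrix}\delta\\\eta\end{bmatrix}=\frac1\lambda(\Ib-\Ab)\begin{bmatrix}1\\1\end{bmatrix}.
\]
Therefore $(\wb_t)_i=f_t(\wb_0)_i+\lambda^{-1}\sum_{j\ge1}(f_{t-j}-f_{t-j+1})\xi_j$, where the terms with $j>t$ vanish. This gives the mean. The sum over $s\le t<s+N$ telescopes, so
\[
(\ow-\EE\ow)_i=\frac1{N\lambda}\sum_{j=1}^{s+N}\Delta_j\xi_j.
\]
The $\xi_j$ are orthogonal, so $\lambda\Var((\ow)_i)\le N^{-2}\sum_j\Delta_j^2\nu_j$. It remains to sum over $i$. \qed

\subsection{Proof of Lemma~\ref{lem:residual}}

Put $a\coloneqq\delta\lambda\le1/2$ and $e\coloneqq(q-\delta)\lambda$. By \eqref{eq:facts}, $0\le e\le ca$. The matrix $\Ab$ has determinant $P=c(1-a)=1-D$ and trace $T=1+c-q\lambda\ge(1+c)(1-a)>0$. Its characteristic polynomial is
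\[
p(x)=x^2-Tx+P=(x-1)(x-c)+\lambda(qx-c\delta).
\]
We have $f_0=1$, $f_1=1-a$, and $f_{t+1}=Tf_t-Pf_{t-1}$ for $t\ge1$.

\paragraph{Increments.} The recurrence reads $f_{t+1}-f_t=P(f_t-f_{t-1})-p(1)f_t$, with $0\le P\le c$ and $p(1)=(1-c)\eta\lambda$. Also $|f_1-f_0|=a\le\eta\lambda$. So $|f_{t+1}-f_t|\le\eta\lambda$ follows by induction once we know that $|f_t|\le1$ for all $t$.

\paragraph{A common majorant.} Let $\Lambda\coloneqq(q-c\delta)+c(q-\delta)=(1-c)(2\eta-q)$. The thresholds satisfy $\lambda_++\lambda_-=2\Lambda/q^2$ and $\lambda_+\lambda_-=(1-c)^2/q^2$. Hence
\begin{equation}\label{eq:disc}
T^2-4P=q^2(\lambda-\lambda_-)(\lambda-\lambda_+),\qquad\lambda_+\ge\frac\Lambda{q^2},\qquad\lambda_-\le\frac{(1-c)^2}\Lambda.
\end{equation}
Thus the roots $x_1,x_2$ of $p$ are complex conjugates in case (b). In cases (a) and (c) they are real and nonnegative, and we order them so that $x_1\le x_2$. Define
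\[
\rho_j\coloneqq|x_j|,\qquad\theta\coloneqq|1-a-\operatorname{Re}x_1|,\qquad\phi_t\coloneqq\sum_{k=0}^{t-1}\rho_1^k\rho_2^{t-1-k}.
\]
The recurrence gives $f_{t+1}-x_1f_t=(1-a-x_1)x_2^t$, and so $f_t=x_1^t+(1-a-x_1)\sum_{k=0}^{t-1}x_1^kx_2^{t-1-k}$. The last sum is symmetric in the roots, hence real. Taking real parts, we obtain
\begin{equation}\label{eq:majorant}
|f_t|\le\rho_1^t+\theta\phi_t\qquad(t\ge0).
\end{equation}
In each case below we will find that $\rho_2<1$ and $\theta\le1-\rho_1$. These give
\[
|f_t|\le\rho_1^t+(1-\rho_1)\sum_{k=0}^{t-1}\rho_1^k=1.
\]
Summing $\phi_{t+1}=\rho_2\phi_t+\rho_1^t$ over $t\ge m$ gives $(1-\rho_2)\sum_{t\ge m}\phi_t=\phi_m+\rho_1^m/(1-\rho_1)$. Therefore, whenever $\theta\le1-\rho_2$,
\begin{equation}\label{eq:tail}
\sum_{t\ge m}|f_t|\le\frac{2\rho_1^m}{1-\rho_1}+\frac{\theta\phi_m}{1-\rho_2},
\qquad\text{where}\quad1-\rho_1\ge1-\sqrt P\ge\frac D2.
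\end{equation}

\paragraph{Complex roots: case (b).} Here $\rho_1=\rho_2=\rho\coloneqq\sqrt P<1$ and $\operatorname{Re}x_1=T/2$. Both $1-c$ and $a-e$ lie in $[0,D]$, so
\[
\theta=\tfrac12|(1-c)-(a-e)|\le D/2\le1-\rho.
\]
Also $\theta^2\le|1-a-x_1|^2=p(1-a)=e(1-a)\le\rho^2$. Hence $\theta\le\min\{\rho,1-\rho\}\le2\rho(1-\rho)$. Since $\phi_m=m\rho^{m-1}$, the bound \eqref{eq:tail} is at most $(4/D+2m)\rho^m$.

\paragraph{Real roots.} Both remaining cases use the following observation. Suppose that $\tau$ and $M$ satisfy
\begin{equation}\label{eq:test}
T/2\le\tau\le M\qquad\text{and}\qquad p(\tau)\ge(M-\tau)^2.
\end{equation}
Since $p$ is strictly increasing on $[T/2,\infty)$, we have $x_2\le\tau$. Then $(\tau-x_1)^2\ge p(\tau)\ge(M-\tau)^2$, so $M-x_1\le2(\tau-x_1)$. Replacing $x_2$ by $\tau$ in $\phi_t$, we conclude that
\begin{equation}\label{eq:real}
x_2\le\tau\qquad\text{and}\qquad(M-x_1)\phi_t\le2(\tau^t-x_1^t).
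\end{equation}

\emph{Case (a).} Take $\tau=c\delta/q$ and $M=c$, so that $\tau\le M$. By \eqref{eq:disc}, $2\tau-T=q\lambda-\Lambda/q\ge0$. Also $p(\tau)=(1-\tau)(c-\tau)\ge(c-\tau)^2$, so \eqref{eq:test} holds. In particular $0<x_2\le c<1$. From $x_1x_2=c(1-a)$ we get $\theta=x_1(c-x_2)/c\le c-x_2$, and therefore
\[
\frac\theta{1-x_2}\le\frac{c-x_2}{1-x_2}\le\frac{c-x_1}{1-x_1}\le1.
\]
Now \eqref{eq:tail} and \eqref{eq:real} give
\[
\sum_{t\ge m}|f_t|\le\frac{2x_1^m+(c-x_1)\phi_m}{1-x_1}\le\frac{2\tau^m}{1-x_1}\le\frac{4\tau^m}D.
\]

\emph{Case (c).} Take $\tau=1-\eta\lambda$ and $M=1-a$, so that $\tau\le M$. By \eqref{eq:disc}, $2\tau-T=1-c-\Lambda\lambda/(1-c)\ge0$. By \eqref{eq:facts}, $\eta-q=c(\eta-\delta)$ and $c\eta\ge\eta-\delta$, so
\[
p(\tau)=\eta(\eta-q)\lambda^2\ge(\eta-\delta)^2\lambda^2=(M-\tau)^2.
\]
Thus \eqref{eq:test} holds. In particular $0<x_2\le\tau<1$ and $\theta=M-x_1\le1-x_1$. Now \eqref{eq:majorant} and \eqref{eq:real} give $|f_m|\le x_1^m+2(\tau^m-x_1^m)\le2\tau^m$. \qed

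\section{Effect of Fourth Moment}\label{app:fourth}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix $i$, write $\lambda=\lambda_i$ and $D=D_i$, and consider the potential
\[
V_t\coloneqq\frac{1-c}\eta\Var((\zb_t)_i)+c\lambda\Var((\wb_t)_i).
\]
Let $w,z,u,g$ be the $i$-th coordinates of $\wb_{t-1},\zb_{t-1},\ub_{t-1},\gb_t$, each with its mean subtracted. Then $(1-c)z=u-cw$ and $\EE[g\mid\cF_{t-1}]=\lambda u$. By \eqref{eq:coupling}, the two parts of $V_t-V_{t-1}$ are
\begin{align*}
\frac{1-c}\eta\,\EE[(z-\eta g)^2-z^2]&=-2\lambda\,\EE[u(u-cw)]+(1-c)\eta\,\EE g^2,\\
c\lambda\,\EE[(u-\delta g)^2-w^2]&=c\lambda\,\EE[(1-2\delta\lambda)u^2-w^2]+c\delta^2\lambda\,\EE g^2.
\end{align*}
Adding them and using $(1-c)\eta=q-c\delta$, we obtain
\begin{equation}\label{eq:energy}
V_t-V_{t-1}=-2D\lambda\,\EE u^2-c\lambda\,\EE(u-w)^2+(\delta D+q-\delta)\,\EE g^2.
\end{equation}
We have $V_0=0$, $V_n\ge0$ and $\EE g^2\le\lambda\nu_t$. Drop the middle term, sum over $1\le t\le n$, divide by $2D$, and sum over $i$. The result is
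\[
\sum_{t=1}^n\Var_\Hb(\ub_{t-1})\le\sum_i\Big(\frac{\delta\lambda_i}2+\frac{(q-\delta)\lambda_i}{2D_i}\Big)\sum_{t=1}^n\nu_t\le l\sum_{t=1}^n\nu_t.
\]
For the last step, \eqref{eq:facts} and \eqref{eq:D} bound $(q-\delta)\lambda_i/(2D_i)$ both by $1/(2\psi\tilde\kappa)$, which we use for $i\le\tilde\kappa$, and by $\gamma\lambda_i/4$, which we use for $i>\tilde\kappa$. Since
\[
\nu_t=\sigma^2+\psi\|\EE\ub_{t-1}\|_\Hb^2+\psi\Var_\Hb(\ub_{t-1})
\]
and $\psi l<1$, summing over $t$ and rearranging proves the first claim.

For the variance process, the first claim says that $n^{-1}\sum_{t=1}^n\nu_t\le r\sigma^2$ for all $n$. It therefore suffices to show that $\nu_t$ is nondecreasing. Given samples $2,\dots,t$, the iterate $\ub_t$ is a continuous affine function of $\gb_1=-\epsilon_1\xb_1$, which is centered and independent of those samples. So the conditional mean of $\ub_t$ is obtained by setting $\gb_1=\zero$. This is the variance process started one step late, and it has the law of $\ub_{t-1}$. Jensen's inequality gives $\EE\|\ub_t\|_\Hb^2\ge\EE\|\ub_{t-1}\|_\Hb^2$, that is, $\nu_{t+1}\ge\nu_t$.
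\end{proof}

\begin{thebibliography}{99}

\bibitem[Allen-Zhu and Orecchia(2017)]{allenzhu2017}
Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. In \emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem[Bansal and Gupta(2019)]{bansal2019}
N.~Bansal and A.~Gupta. Potential-function proofs for gradient methods. \emph{Theory of Computing}, 15, 2019.

\bibitem[D\'efossez and Bach(2015)]{defossez2015}
A.~D\'efossez and F.~Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. In \emph{Artificial Intelligence and Statistics}, 2015.

\bibitem[Dieuleveut and Bach(2016)]{dieuleveut2016}
A.~Dieuleveut and F.~Bach. Nonparametric stochastic approximation with large step-sizes. \emph{The Annals of Statistics}, 44, 2016.

\bibitem[Flammarion and Bach(2015)]{flammarion2015}
N.~Flammarion and F.~Bach. From averaging to acceleration, there is only a step-size. In \emph{Conference on Learning Theory}, 2015.

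\bibitem[Jain et~al.(2018)]{jain2018}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli and A.~Sidford. Accelerating stochastic gradient descent for least squares regression. In \emph{Conference on Learning Theory}, 2018. arXiv:1704.08227.

\bibitem[Li et~al.(2024)]{li2024}
X.~Li, Y.~Deng, J.~Wu, D.~Zhou and Q.~Gu. Risk bounds of accelerated SGD for overparameterized linear regression. In \emph{International Conference on Learning Representations}, 2024. arXiv:2311.14222.

\bibitem[Meterez et~al.(2025)]{meterez2025}
A.~Meterez, D.~Morwani, C.-A. Oncescu, J.~Wu, C.~Pehlevan and S.~Kakade. A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535, 2025.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Mathematics Doklady}, 27, 1983.

\bibitem[Pagliana and Rosasco(2019)]{pagliana2019}
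N.~Pagliana and L.~Rosasco. Implicit regularization of accelerated methods in Hilbert spaces. arXiv:1905.13000, 2019.

\bibitem[Varre and Flammarion(2022)]{varre2022}
A.~Varre and N.~Flammarion. Accelerated SGD for non-strongly-convex least squares. In \emph{Conference on Learning Theory}, 2022. arXiv:2203.01744.

\bibitem[Vaswani et~al.(2019)]{vaswani2019}
S.~Vaswani, F.~Bach and M.~Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In \emph{Artificial Intelligence and Statistics}, 2019. arXiv:1810.07288.

\bibitem[Wan and Fang(2026)]{wan2026}
H.~Wan and C.~Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.

\bibitem[Wang et~al.(2026)]{wang2026}
J.-N. Wang, Z.~Huang, K.~Li, Z.~Wang and L.~Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.

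\bibitem[Zhao et~al.(2026)]{zhao2026}
Q.~Zhao, X.~Li and Q.~Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383, 2026.

\bibitem[Zou et~al.(2021)]{zou2021}
D.~Zou, J.~Wu, V.~Braverman, Q.~Gu and S.~M. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. In \emph{Conference on Learning Theory}, 2021.

\end{thebibliography}

\end{document}
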